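\documentclass[journal,letterpaper,twoside,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newcommand{\E}{\mathbb E}
\newcommand{\Ev}{\mathcal E}
\newcommand{\pase}{P_\text{ase}}
\newcommand{\Cg}{C_\text{awgn}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Behavioral Models and Achievable Rates in a\\
Four-Wave Mixing Channel: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a memoryless three-wavelength channel with four-wave mixing, Agrell and
Karlsson found that the high-power achievable rate of an outer wavelength is
decided by the behavior of the interferers. The rate tends to infinity if the
interferers are fixed or copy the input distribution of the primary user. If
they copy only its power, the rate tends to infinity for discrete interferers
and to zero for Gaussian ones. This paper gives a short analytical proof of
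these statements and of the accompanying closed-form bounds. All lower bounds
in the proof come from one inequality, and no interference detection or
numerical integration is needed. A separate argument shows that the gap to
the interference-free capacity vanishes at high power if the interferers copy
the distribution, or copy the power using fixed finite constellations.
\end{abstract}

\section{Introduction}

The capacity of the additive white Gaussian noise (AWGN) channel increases
without limit with the signal power \cite{shannon48}. Whether an optical fiber
shares this property is less clear, because its nonlinear distortion increases
faster than the signal, and many known lower bounds on the capacity decay at
high power \cite{mitra01,essiambre10}. In a wavelength-division multiplexed
(WDM) link, much of the distortion seen by a \emph{primary user} is produced
by the other users, the \emph{interferers}. The question then has no answer
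until a \emph{behavioral model} specifies how the interferers react when the
primary user changes its input.

Agrell and Karlsson \cite{ak15} compared three such models on a memoryless
three-user channel with four-wave mixing. Their main result, stated in words in
\cite[Sec.~VII--VIII]{ak15}, is a classification of high-power limits. The
primary rate is unbounded when the interferers are fixed, and also when all
users share one optimized distribution. When only the power is shared, the rate
is unbounded for discrete interferers and vanishes for Gaussian ones. Related
work treats the WDM capacity region \cite{taghavi06} and channels dominated by
cross-phase modulation \cite{ghozlan17,ramachandran26}. We know of no later
proof of the classification itself.

Most of the work in \cite{ak15} goes into the lower bounds, which are of two
kinds. The first relies on a Gaussian comparison lemma of Telatar and on the
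mutual information of jointly Gaussian variables. The second, needed when the
interferer power grows, is a Monte Carlo evaluation of Gaussian-mixture
integrals, whose limits are explained by a receiver that detects and cancels
the interference. For a shared distribution, this is done for each $M$-ary
phase-shift keying (PSK) constellation, and the envelope over $M$ is taken.

In this paper, both kinds are replaced by one inequality,
Lemma~\ref{lem:event}. The rate is unbounded as soon as the channel is good on
a single event of fixed positive probability, since not knowing whether the
event occurred costs at most one bit. In the shared-distribution case, such an
event is created by letting every user be silent with probability $1/2$. This
case, the most involved in \cite{ak15}, then takes a few lines and comes with
an explicit bound at every power.

The tools are known. The closest argument is Agrell's proof that the
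shared-distribution rate is nondecreasing \cite[Lemma~3, Th.~4]{agrell15},
which also lets the users switch independently between two inputs, keeps one
switching state, and pays the entropy of the switches. There, the second input
is rare and absorbs surplus power. Here it is silence, which removes the
interference. Random on--off Gaussian inputs, reminiscent of slotted ALOHA,
have been used on linear interference channels \cite{moshksar10}, and bounding
a conditional entropy by a linear estimation error is standard
\cite{medard00}. Our upper bounds use the same conditioning as \cite{ak15}.
What we add is the observation that these tools settle the whole
classification without any detection step.

The channel and the behavioral models are given in Sec.~\ref{sec:system} and
\ref{sec:behavioral}, and Sec.~\ref{sec:it} lists the textbook facts that we
use. The bounds follow in Sec.~\ref{sec:upper} and \ref{sec:lower}, and the
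classification is stated and proved as Theorem~\ref{th:main} in
Sec.~\ref{sec:results}. Sec.~\ref{sec:tight}, which that proof does not need,
determines the rate up to a vanishing term for a shared distribution and for
shared power with finite constellations. Sec.~\ref{sec:conclusions} discusses
the scope of the results.

We write $H$ for entropy and $h$ for differential entropy, both in bits, and
$H_2(q)\le 1$ for the binary entropy function. The \emph{power} of a complex
random variable $X$ is $\E[|X|^2]$, and ZCG stands for zero-mean, circularly
symmetric Gaussian.

\section{System model}\label{sec:system}

In the channel of \cite{ak15}, the primary receiver observes
\begin{align}\label{channel}
Y_1 = X_1+Z+N_1, \qquad Z=\epsilon X_2^2X_3^*,
\end{align}
where $\epsilon>0$ is a constant. The complex inputs $X_1,X_2,X_3$ and the
noise $N_1$ are independent, and $N_1$ is ZCG with power $\pase>0$. The inputs
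have finite, positive powers $P_1,P_2,P_3$, and we abbreviate $P=P_1$. The
outputs at the other two wavelengths are not available to this receiver.

\section{Behavioral models}\label{sec:behavioral}

The three models of \cite{ak15} are the following.
\begin{itemize}
\item[(a)] \emph{Fixed interferer distributions.} The laws of $X_2$ and $X_3$
are given once and for all.
\item[(b)] \emph{Adaptive interferer power.} For $i=2,3$, we have
$X_i=\sqrt P\,U_i$, where $U_i$ has a fixed law of unit power.
\item[(c)] \emph{Adaptive interferer distribution.} Both $X_2$ and $X_3$ have
the law of $X_1$.
\end{itemize}

\section{Information theory}\label{sec:it}

The achievable rate under study is
\begin{align*}
C_1(P)=\sup I(X_1;Y_1),
\end{align*}
where the supremum runs over all probability laws of $X_1$ with power $P$, and
the interferers follow the chosen behavioral model. It will be compared with
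\begin{align*}
\Cg(P)=\log_2\left(1+\frac{P}{\pase}\right).
\end{align*}

Besides the fact that conditioning does not increase entropy, the main proof
uses two results from \cite[Ch.~2, 8]{cover06}. The first is the
maximum-entropy inequality for a complex random variable,
\begin{align}\label{maxent}
h(V)\le \log_2\left(\pi e\,\E[|V|^2]\right),
\end{align}
with equality if $V$ is ZCG. The second is the chain rule
\begin{align*}
I(X;Y)+I(X;S|Y)=I(X;S)+I(X;Y|S),
\end{align*}
whose four terms are nonnegative. If $S$ is independent of $X$, then $I(X;S)=0$
and hence
\begin{align}\label{up}
I(X;Y)\le I(X;Y|S).
\end{align}
If $S$ is any variable with finitely many values, then $I(X;S|Y)\le H(S|Y)$ and
hence
\begin{align}\label{down}
I(X;Y)\ge I(X;Y|S)-H(S|Y).
\end{align}

\section{Upper bounds}\label{sec:upper}

One calculation gives both upper bounds \cite[Th.~2, 3]{ak15}.

\begin{theorem}\label{th:upper}
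Under every behavioral model, $C_1(P)\le\Cg(P)$. Under (a) or (b) with ZCG
interferers,
\begin{align}\label{ugauss}
C_1(P)\le\int_0^\infty \frac{e^{-u/P_2}}{P_2}
\log_2\left(1+\frac{P}{\pase+\epsilon^2P_3u^2}\right)du.
\end{align}
\end{theorem}

\begin{IEEEproof}
Let $S$ be a function of $(X_2,X_3)$ such that, given $S=s$, the sum $Z+N_1$ is
a constant plus a ZCG variable of power $v(s)$. With the constant removed, the
output has conditional power $P+v(s)$. By \eqref{up} and \eqref{maxent},
\begin{align*}
I(X_1;Y_1)&\le h(Y_1|S)-h(Z+N_1|S)\\
&\le \E\left[\log_2\frac{P+v(S)}{v(S)}\right].
\end{align*}
For the first bound, take $S=Z$ and $v=\pase$. For the second, take $S=X_2$ and
$v=\pase+\epsilon^2P_3|X_2|^4$, and note that $|X_2|^2$ is exponential with
mean $P_2$.
\end{IEEEproof}

\section{Lower bounds}\label{sec:lower}

The next lemma assumes nothing about the channel outside one event.

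\begin{lemma}\label{lem:event}
Let $Y=X+W$, let $\Ev$ be an event of probability $q>0$, and let
$0<p,v<\infty$. Suppose that, conditioned on $\Ev$, the variables $X$ and $W$
are independent, $X$ is ZCG with power $p$, and $W$ has variance at most $v$.
Then
\begin{align*}
I(X;Y)\ge q\log_2\left(1+\frac pv\right)-H_2(q).
\end{align*}
\end{lemma}

\begin{IEEEproof}
Applying \eqref{down} to the indicator $S$ of $\Ev$, and discarding the
nonnegative contribution from the complement of $\Ev$, gives
\begin{align*}
I(X;Y)\ge q\,I(X;Y|\Ev)-H_2(q).
\end{align*}
By shifting $Y$, we may assume that $\E[W|\Ev]=0$. The estimation error
\begin{align*}
D=X-\frac{p}{p+v}\,Y=\frac{vX-pW}{p+v}
\end{align*}
then has power at most $pv/(p+v)$ given $\Ev$. Since
$h(X|Y,\Ev)=h(D|Y,\Ev)\le h(D|\Ev)$, \eqref{maxent} yields
\begin{align*}
I(X;Y|\Ev)\ge\log_2(\pi ep)-\log_2\frac{\pi e\,pv}{p+v},
\end{align*}
and the right-hand side equals $\log_2(1+p/v)$.
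\end{IEEEproof}

The case $q=1$ is the bound \cite[Th.~8]{ak15}, here without the assumption of
zero-mean interferers.

\begin{theorem}\label{th:lower}
Under (a) or (b),
\begin{align*}
C_1(P)\ge\log_2\left(1+\frac{P}{\pase+\epsilon^2P_3\E[|X_2|^4]}\right).
\end{align*}
\end{theorem}

\begin{IEEEproof}
The denominator is $v=\E[|Z+N_1|^2]$. If it is infinite, the bound reads
$C_1(P)\ge0$. Otherwise, apply Lemma~\ref{lem:event} to a ZCG input of power
$P$ and the sure event.
\end{IEEEproof}

\section{Results}\label{sec:results}

We now prove the classification of \cite{ak15}. An \emph{atom} of a random
variable is a value that it takes with positive probability. Every discrete
variable has one.

\begin{theorem}\label{th:main}
For the channel \eqref{channel}, the following holds as $P\to\infty$.
\begin{itemize}
\item Under (a), $C_1(P)\to\infty$.
\item Under (b), $C_1(P)\to\infty$ if $U_2$ and $U_3$ each have an atom,
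whereas $C_1(P)\to0$ if both are ZCG.
\item Under (c), $C_1(P)\to\infty$.
\end{itemize}
\end{theorem}

The three subsections below form the proof. Lemma~\ref{lem:event} is always
applied with $X=X_1$ and $W=Z+N_1$.

\subsection{Model (a): fixed interferer distributions}

Fix $t$ such that $\Ev=\{|Z|\le t\}$ has probability $q>0$, and let $X_1$ be
ZCG with power $P$. The event depends only on the interferers, so the lemma
applies with $v=t^2+\pase$:
\begin{align*}
C_1(P)\ge q\log_2\left(1+\frac{P}{t^2+\pase}\right)-1\to\infty.
\end{align*}

\subsection{Model (b): adaptive interferer power}

Let $u_2$ and $u_3$ be atoms of $U_2$ and $U_3$. The event
$\Ev=\{U_2=u_2,U_3=u_3\}$ has a probability $q>0$ that does not depend on $P$,
and $Z$ is constant on it. With the same $X_1$ as above and $v=\pase$, the
lemma gives
\begin{align*}
C_1(P)\ge q\log_2\left(1+\frac{P}{\pase}\right)-1\to\infty.
\end{align*}

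If the interferers are ZCG, set $P_2=P_3=P$ in \eqref{ugauss}, and replace the
exponential by $1$ and $\pase$ by $0$. This gives
\begin{align*}
C_1(P)\le\frac1P\int_0^\infty\!\log_2\left(1+\frac1{\epsilon^2u^2}\right)du
=\frac{\pi}{\epsilon P\ln2}\to0,
\end{align*}
since $\ln(1+x^{-2})$ has the antiderivative $x\ln(1+x^{-2})+2\arctan x$.

\subsection{Model (c): adaptive interferer distribution}\label{sec:c}

For $i=1,2,3$, let $X_i=B_iG_i$, where $B_i$ is uniform on $\{0,1\}$, $G_i$ is
ZCG with power $2P$, and all six variables are independent. The inputs have a
common law of power $P$. The event $\Ev=\{B_1=1,\,B_2B_3=0\}$ has probability
$3/8$, and on it $X_1=G_1$ and $Z=0$. By the lemma,
\begin{align}\label{onoff}
C_1(P)\ge\frac38\log_2\left(1+\frac{2P}{\pase}\right)-1\to\infty.
\end{align}
This completes the proof of Theorem~\ref{th:main}.\hfill\IEEEQED

\section{Tightness of the AWGN bound}\label{sec:tight}

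Two finer features of the numerical curves in \cite{ak15} are explained there
by interference cancellation. Under (b) with quadrature PSK interferers, the
lower bound merges with $\Cg$, and under (c), the $M$-PSK rate approaches
$\log_2M$. For completeness, we prove both for arbitrary finite
constellations. We also show that $\Cg$ is asymptotically exact under (c),
where \cite{ak15} leaves a gap between the bounds.

\begin{lemma}\label{lem:fano}
Let $T$ take at most $K$ complex values, any two of them at least $d>0$ apart.
If $\beta=4\E[|W|^2]/d^2\le1/2$, then
\begin{align*}
H(T|T+W)\le H_2(\beta)+\beta\log_2K.
\end{align*}
\end{lemma}

\begin{IEEEproof}
Guess $T$ as the value nearest to $T+W$. An error requires $|W|\ge d/2$, so its
probability $p_e$ is at most $\beta$ by Markov's inequality. Fano's inequality
\cite[Th.~2.10.1]{cover06} bounds the conditional entropy by
$H_2(p_e)+p_e\log_2K$, which increases with $p_e$ on $[0,1/2]$.
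\end{IEEEproof}

For (c), we use rings with geometrically spaced radii. Rings matched to a
nonlinearity were used in \cite{ghozlan17} against cross-phase modulation, with
a different spacing. Comparing a discrete input with a nearby continuous one
goes back to Ozarow and Wyner \cite{ozarow90}; see \cite{dytso16} for its use
on linear interference channels.

\begin{theorem}\label{th:tight}
For the channel \eqref{channel}, the following holds as $P\to\infty$.
\begin{itemize}
\item[(i)] Under (b), if $U_2$ and $U_3$ take finitely many values, then
$\Cg(P)-C_1(P)\to0$.
\item[(ii)] If all users apply one fixed law with finite support, scaled to
power $P$, then $I(X_1;Y_1)\to H(X_1)$.
\item[(iii)] Under (c), $\Cg(P)-C_1(P)\to0$, even if the supremum is restricted
to laws with finite support.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
By Theorem~\ref{th:upper} and $I(X_1;Y_1)\le H(X_1)$, only lower bounds are
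needed. When $Z$ takes finitely many values, \eqref{down} with $S=Z$ gives
\begin{align}\label{cancel}
I(X_1;Y_1)\ge I(X_1;X_1+N_1)-H(Z|Y_1).
\end{align}

In (i) and (ii), $Z$ lies in a fixed finite set scaled by $P^{3/2}$.
Lemma~\ref{lem:fano}, with $W=X_1+N_1$ and $\beta=O(P^{-2})$, shows that
$H(Z|Y_1)\to0$. A ZCG input now gives (i). For (ii), the same lemma with
$T=X_1$, $W=N_1$, and $\beta=O(P^{-1})$ shows that
$I(X_1;X_1+N_1)\to H(X_1)$.

For (iii), fix $\eta>0$. Condition a unit-power ZCG variable on the annulus
$r\le|z|\le1/r$, rescale it to unit power, and call the result $V$. By
dominated convergence, $h(V)\ge\log_2(\pi e)-\eta$ for some small $r>0$, which
we fix. Implied constants below may depend on $r$, $\epsilon$, and $\pase$. Let
$P>1$, $M=\lceil P^{2/3}\rceil$, $j=\sqrt{-1}$, and
\begin{align*}
\Gamma=\{e^{2\pi(k+jl)/M}:k,l\in\mathbb Z\}.
\end{align*}
Take independent copies $V_1,V_2,V_3$ of $V$, and obtain $\tilde V_i\in\Gamma$
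by rounding $\ln|V_i|$ and $\arg V_i$ to the nearest multiples of $2\pi/M$. Set
$X_i=c\sqrt P\,\tilde V_i$, with $c>0$ chosen to give power $P$. Since $V$ is
bounded, $|\tilde V_i-V_i|=O(1/M)$ uniformly. Hence $c=1+O(1/M)$ and
$|X_1-\sqrt P\,V_1|=O(P^{-1/6})$. Data processing along the Markov chain
$V_1\to X_1\to X_1+N_1$, followed by \eqref{maxent}, gives
\begin{align*}
I(X_1;X_1+N_1)&\ge I(\sqrt P\,V_1;X_1+N_1)\\
&\ge h(\sqrt P\,V_1)-h(\sqrt P\,V_1-X_1-N_1)\\
&\ge\log_2\frac{P}{\pase+O(P^{-1/3})}-\eta\\
&=\Cg(P)-\eta-o(1).
\end{align*}

The set $\Gamma$ is closed under multiplication and conjugation. Thus
$\tilde V_2^2\tilde V_3^*$ belongs to $\Gamma$, and it lies in an annulus
$\rho\le|z|\le1/\rho$ with $\rho>0$ independent of $P$. This annulus contains
$K=O(M^2)$ points of $\Gamma$. Two of them are at least $\rho(e^{2\pi/M}-1)$
apart if their moduli differ, and at least $2\rho\sin(\pi/M)$ apart otherwise.
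Both numbers are at least $4\rho/M$. For large $P$, Lemma~\ref{lem:fano}
therefore applies to $T=Z$ and $W=X_1+N_1$ with
\begin{align*}
d=\frac{4\rho\,\epsilon c^3P^{3/2}}{M},\qquad
\beta=O\left(\frac{M^2}{P^2}\right)=O(P^{-2/3}).
\end{align*}
As $\log_2K=O(\log P)$, we get $H(Z|Y_1)\to0$. By \eqref{cancel},
$I(X_1;Y_1)\ge\Cg(P)-\eta-o(1)$, and $\eta$ was arbitrary.
\end{IEEEproof}

\section{Conclusions and discussion}\label{sec:conclusions}

The three cases of unbounded growth found in \cite{ak15} have a common cause.
In each, there is an event of fixed probability on which the variance of the
interference stays bounded while the signal power grows. Discrete
constellations provide such an event, but so does a single atom per interferer.
Detection of the interference entered only in Sec.~\ref{sec:tight}, where the
rate was determined up to a vanishing term.

The argument of Sec.~\ref{sec:c} hardly uses the form of $Z$. Suppose that
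there are $n$ users and that $Z$ is any function of their current symbols that
vanishes when all interferers send zero. The event that only user~1 is active
has probability $2^{-n}$, so \eqref{onoff} holds under (c) with $2^{-n}$ in
place of $3/8$.

The bounds in Sec.~\ref{sec:results} were chosen for brevity, and they do not
replace the numerical curves of \cite{ak15} at moderate power. Like the results
of that paper, the limits describe the idealized channel \eqref{channel}, which
approximates a fiber only when the nonlinearity is weak.

\end{document}
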